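# The Apertures at Which an Absolute Value Equation Associated with Circular Cones Is Uniquely Solvable

Claude

*Autonomous unpublished manuscript*

**Abstract.** For fixed $A,B\in\mathbb R^{n\times n}$, we study the set $\Theta$ of half-aperture angles at which the generalized absolute value equation $Ax-B|x|=b$ associated with circular cones (CCGAVE) has exactly one solution for every $b$. For one cone of dimension $n\ge2$, we give a formula for $\Theta$. This set has at most three components unless $\|A^{-1}B\|=1$, in which case it is empty or omits at most $n-1$ angles. For two cones of the same aperture and suitable dimensions, the complement of $\Theta$ can be any finite union of open intervals bounded away from $0$ and $\pi/2$. With at most four cones, every finite union of intervals and points occurs as $\Theta$, and no other set occurs for any number of cones. When half-lines are allowed as factors, the largest possible number of components is exponential in $n$.

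**AMS subject classifications:** 90C33, 65H10, 15A63

**Key words:** Generalized absolute value equations, circular cone, half-aperture angle, unique solvability, rational interpolation.

## 1. Introduction

For $\theta\in(0,\pi/2)$ and $d\ge2$, the circular cone (CC) of half-aperture $\theta$ and its dual are [15]

$$\mathscr L_\theta^d=\{(\xi,y)\in\mathbb R\times\mathbb R^{d-1}:\|y\|\le\xi\tan\theta\},\qquad(\mathscr L_\theta^d)^*=\mathscr L^d_{\pi/2-\theta}.$$

We put $\mathscr L_\theta^1=[0,\infty)$ and $\mathscr L_\theta=\mathscr L_\theta^{n_1}\times\cdots\times\mathscr L_\theta^{n_r}\subset\mathbb R^n$. Let $x_+$ be the projection of $x$ onto $\mathscr L_\theta$, let $x_-$ be the projection of $-x$ onto $\mathscr L_\theta^*$, and let $|x|=x_++x_-$. Miao, Yang and Hu [8] introduced the CCGAVE

$$Ax-B|x|=b.\tag{1.1}$$

It contains the second-order cone equation of [5] as the case $\theta=\pi/4$, and it is a reformulation of the linear complementarity problem over $\mathscr L_\theta$.

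For the componentwise absolute value, unique solvability for every $b$ is well understood [4, 12]. For a fixed symmetric cone it corresponds to the globally uniquely solvable property, studied in [3, 7] and characterized for one second-order cone by Yang and Yuan [13]. For circular cones, Yu, Gao, Chen and Han [14] proved that $\sigma_{\max}(B)<\sigma_{\min}(A)$ is sufficient. They obtained further sufficient conditions from their relaxation two-step Newton-based matrix splitting (RTNMS) method.

The conditions in [14] do not involve $\theta$, although the equation does. This leads us to ask what the *aperture set*

$$\Theta(A,B)=\{\theta\in(0,\pi/2):\ (1.1)\text{ has exactly one solution for every }b\in\mathbb R^n\}$$

can look like. For example, does unique solvability at two apertures imply it at those in between? How much is lost by a condition that ignores the aperture? Rescaling turns each CC into a second-order cone, but it changes the matrices with $\theta$, so a criterion for a fixed cone does not by itself describe this set. We know of no earlier study of it.

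The answer depends sharply on the number of cones.

- For one cone, $\Theta$ has at most three components when $\|A^{-1}B\|\ne1$, and three occur in $\mathbb R^3$. Unique solvability at all apertures forces $\|A^{-1}B\|\le1$.
- For two cones, any $m$ disjoint open intervals bounded away from $0$ and $\pi/2$ can be prescribed as the exact set of failure. Cones of dimensions at most $m+3$ and $3$ suffice.
- The aperture sets are exactly the finite unions of intervals and points, and four cones realize all of them.
- One planar cone and $n-2\ge2$ half-lines can give $2^{n-4}+1$ components. An exponential upper bound holds for all products.

Section 2 reduces the problem to a question about differences of complementary pairs. Sections 3, 4 and 5 treat one cone, two cones and arbitrary products, respectively. Section 6 concludes.

**Notation.** We use the Euclidean and spectral norms, and set $\|A^{-1}B\|=\infty$ if $A$ is singular. Throughout, $t=\tan\theta$, and $e_1$ is the first coordinate vector. A single point counts as an interval. The last $d-1$ coordinates of $v\in\mathbb R^d$ form the vector $v_\perp$.

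## 2. Preliminaries

Let $\Gamma=\{(u,v)\in\mathscr L_\theta\times\mathscr L_\theta^*:u^\intercal v=0\}$. We call the elements of $\Gamma-\Gamma$ *secants*. A pair is a secant if and only if each of its $r$ blocks is one.

**Lemma 2.1.** *We have $\theta\in\Theta(A,B)$ if and only if no nonzero secant satisfies $(A-B)u=(A+B)v$.*

*Proof.* By Moreau's decomposition, $x\mapsto(x_+,x_-)$ is a bijection of $\mathbb R^n$ onto $\Gamma$, and $x=x_+-x_-$. Since

$$F(x):=Ax-B|x|=(A-B)x_+-(A+B)x_-,$$

the condition says that $F$ is injective. In that case invariance of domain shows that the range of $F$ contains a neighborhood of $0$. Positive homogeneity then makes $F$ surjective. □

All pairs $(u,0)$ and $(0,v)$ are secants, so $\Theta$ is empty if $A+B$ or $A-B$ is singular. For a square matrix $M$, define

$$\mathscr T(M)=\{t>0:(u,Mu)\text{ is a secant only for }u=0\}.$$

If $A+B$ is nonsingular, then

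$$\tan\Theta(A,B)=\mathscr T(M),\qquad M=(A+B)^{-1}(A-B).\tag{2.1}$$

Every $M$ arises in this way, with $A=(I+M)/2$ and $B=(I-M)/2$. Also, $\mathscr T(M_1\oplus M_2)=\mathscr T(M_1)\cap\mathscr T(M_2)$ on the product of the corresponding cones.

**Lemma 2.2.** *The symmetric part of the matrix $M$ in (2.1) is positive definite if and only if $\|A^{-1}B\|<1$. It is positive semidefinite if and only if $\|A^{-1}B\|\le1$.*

*Proof.* The relation $v=Mu$ is equivalent to $A(u-v)=B(u+v)$, and $4u^\intercal v=\|u+v\|^2-\|u-v\|^2$. If $A$ is nonsingular, then $u+v$ is arbitrary and $u-v=A^{-1}B(u+v)$. If $A$ is singular, taking $u=-v\in\ker A\setminus\{0\}$ gives $u^\intercal v<0$. □

Now consider one cone $\mathscr L=\mathscr L_\theta^d$ with $d\ge2$. Put $Q=\operatorname{diag}(t^2,-I)$ and $[u,w]=u^\intercal Qw$, and call $u\neq0$ *null* if $[u,u]=0$. Then

$$\mathscr L\cup(-\mathscr L)=\{u:[u,u]\ge0\},\qquad\mathscr L^*=Q\mathscr L.$$

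For nonzero $a,a'\in\mathscr L$ we have $[a,a']\ge0$, with equality only if they are parallel null vectors. Thus $\Gamma$ consists of the pairs $(\alpha a,\beta Qa)$ with $0\ne a\in\mathscr L$, $\alpha,\beta\ge0$ and $\alpha\beta[a,a]=0$.

**Lemma 2.3.** *Let $v=Qw$, $p=[u,u]$, $q=[w,w]$ and $c=[u,w]=u^\intercal v$.*

*(i) If $(u,v)$ is a secant, then $c\le0$ and $pq\ge0$. If moreover $u,w$ are linearly independent, then $pq<c^2$.*

*(ii) If $c<0$ and $pq=0$, or if $u,w$ are multiples of one null vector, then $(u,v)$ is a secant.*

*Proof.* (i) Write $u=\alpha a-\alpha'a'$ and $w=\beta a-\beta'a'$ as above. Then $c=-(\alpha\beta'+\alpha'\beta)[a,a']\le0$.

If $a,a'$ are both null, then $p,q\le0$. Otherwise we may assume by symmetry that $[a,a]>0$ and $\beta=0$. Then $q=\beta'^2[a',a']\ge0$, and $q>0$ forces $\alpha'=0$, hence $p\ge0$. So $pq\ge0$ in all cases.

If $u,w$ are independent, their span contains $a+a'$, and $[a+a',a+a']>0$. The form has signature $(1,1)$ on this plane, so $pq-c^2<0$.

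(ii) For null $a\in\mathscr L$, the pair $(\alpha a,\beta Qa)$ is a secant for all real $\alpha,\beta$: split $\alpha$ and $\beta$ into positive and negative parts.

Suppose $c<0$ and $pq=0$. After exchanging $u,w$ and changing both signs if necessary, $u$ is a null vector in $\mathscr L$. For large $\beta$, the vector $z=\beta u-w$ has positive first coordinate and $[z,z]=q-2\beta c>0$. Hence $(u,v)=(u,\beta Qu)-(0,Qz)$ is a secant. □

We also use the following form of Finsler's lemma.

**Lemma 2.4** (cf. Moré [10]). *Let $c,p$ be real quadratic forms, with $p$ indefinite. If $c\ge0$ wherever $p=0$, then $c\ge\lambda p$ for some $\lambda\in\mathbb R$.*

## 3. One Circular Cone

In this section $r=1$ and $n\ge2$. For nonsingular $M$, define the following sets, where $y$ runs over $\mathbb R^{n-1}\setminus\{0\}$ and $u=(1,y)$:

$$\begin{aligned}
\mathscr I&=\{\|y\|:u^\intercal Mu<0\},\\
\mathscr I'&=\{1/\|y\|:u^\intercal M^{-1}u<0\},\\
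\mathscr Z&=\{\|y\|:u^\intercal Mu=0,\ (Mu)_\perp\in\mathbb Ry\}.
\end{aligned}$$

**Theorem 3.1.** *If $M$ is nonsingular, then $\mathscr T(M)=(0,\infty)\setminus(\mathscr I\cup\mathscr I'\cup\mathscr Z)$.*

For $t=1$ this is a variant of the characterization of Yang and Yuan [13], and the boundary inequalities behind $\mathscr I$ and $\mathscr I'$ are theirs. We replace their spectral conditions by the set $\mathscr Z$, which makes the dependence on $t$ visible.

*Proof.* Fix $t$, and put $N=Q^{-1}M$ and

$$p(u)=[u,u],\qquad c(u)=[u,Nu]=u^\intercal Mu,\qquad q(u)=[Nu,Nu].$$

Then $t\in\mathscr I$ means that $c<0$ somewhere on $\{p=0\}$. Likewise, $t\in\mathscr I'$ means that $c<0$ somewhere on $\{q=0\}$. Finally, $t\in\mathscr Z$ means that $N$ has a null eigenvector. Indeed, for $u=(1,y)$ with $\|y\|=t$, the equations $(Mu)_\perp=-sy$ and $c(u)=0$ together say that $Mu=sQu$. In each of the three cases, Lemma 2.3(ii) gives $t\notin\mathscr T(M)$.

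Conversely, let $t$ lie in none of the sets. Lemma 2.4 provides $\lambda,\mu\in\mathbb R$ with

$$c\ge\lambda p,\qquad c\ge\mu q\qquad\text{on }\mathbb R^n.\tag{3.1}$$

Suppose that $(u,Mu)$ is a secant with $u\ne0$. If $c(u)=0$, Lemma 2.3(i) gives $Nu=su$ with $s\ne0$. Then $p(u)=0$, contrary to $t\notin\mathscr Z$. So $c(u)<0$. By (3.1), both $\lambda p(u)$ and $\mu q(u)$ are negative. Since $p(u)q(u)\ge0$, it follows that $\lambda\mu>0$.

*Case 1: $\lambda,\mu<0$.* Both $p$ and $q$ are positive on the nonempty open cone $\{c<0\}$. This cone contains no null vector, so it has a boundary point $z\ne0$. There $c(z)=0$ and $p(z),q(z)\ge0$. Hence $z$ and $Nz$ are parallel null vectors, a contradiction.

*Case 2: $\lambda,\mu>0$.* By (3.1), $p$ is nondecreasing along the solutions of $\dot z=(N-\lambda I)z$. Therefore $e^{hN}$ maps $\mathscr L$ into itself for $h>0$. By the Perron–Frobenius theorem for proper cones [2], it has an eigenvector $z\in\mathscr L$. For small $h$, the matrix $N$ is a polynomial in $e^{hN}$, so $Nz=\tau z$ for some real $\tau$. This eigenvector is not null, so $p(z)>0$, and (3.1) at $z$ yields

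$$\lambda\le\tau\le1/\mu.$$

At $u$, (3.1) gives $p(u)q(u)\ge c(u)^2/(\lambda\mu)\ge c(u)^2$. By Lemma 2.3(i), $Nu=su$, where $s=c(u)/p(u)>0$. Since $p(u)<0$, (3.1) now gives $1/\mu\le s\le\lambda$. Thus $s=\tau$, and the segment from $u$ to $z$ contains a null eigenvector. This is again a contradiction. □

**Theorem 3.2.** *Let $r=1$ and $n\ge2$, let $A\pm B$ be nonsingular, and put $\nu=\|A^{-1}B\|$.*

*(i) If $\nu<1$, then $\Theta=(0,\pi/2)$.*

*(ii) If $\nu=1$, then $\Theta$ is empty or omits at most $n-1$ angles. Any given set of $m\ge1$ angles is the omitted set of such an equation with $n\le m+2$.*

*(iii) If $\nu>1$, then the complement of $\Theta$ is a union of two intervals and has nonempty interior. In particular, $\Theta$ has at most three components.*

*Proof.* Let $S$ and $K$ be the symmetric and skew-symmetric parts of $M$. The symmetric part of $M^{-1}$ is congruent to $S$. We use Lemma 2.2 and Theorem 3.1.

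(i) Here $S$ is positive definite, so all three sets are empty. This case also follows from the proof of [14, Theorem 2.2].

(iii) Here $S$ has a negative eigenvalue. The lines on which $u^\intercal Su<0$ form a connected subset of projective space. Indeed, each can be moved, within this subset, to its projection onto the span of the negative eigenvectors. The angle between a line and $\mathbb Re_1$ is continuous, so $\mathscr I$ is an interval, and it is nonempty and open. The same holds for $\mathscr I'$.

Every $u$ with $u^\intercal Su=0$ is a limit of vectors $u+\epsilon z$ on which the form is negative: take $z^\intercal Sz<0$ and $z^\intercal Su\le0$. So $\mathscr Z$ lies in the closure of $\mathscr I$, and $\mathscr I\cup\mathscr Z$ is an interval.

(ii) Here $S$ is positive semidefinite. Thus $\mathscr I=\mathscr I'=\emptyset$, and $u^\intercal Mu=0$ is equivalent to $Su=0$. Write

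$$K=\begin{pmatrix}0&-k^\intercal\\k&K_2\end{pmatrix},\qquad y(s)=-(K_2+sI)^{-1}k,\qquad u(s)=(1,y(s))\qquad(s\ne0).$$

Then

$$Ku(s)=s\,(\|y(s)\|^2,-y(s)).\tag{3.2}$$

Since $M$ is nonsingular, the eigenvalue $s$ belonging to a point of $\mathscr Z$ is nonzero. Hence $\mathscr Z$ consists of the nonzero numbers $\|y(s)\|$ with $Su(s)=0$.

The entries of $\det(K_2+sI)\,Su(s)$ are polynomials of degree at most $n-1$. Unless all vanish identically, $\mathscr Z$ has at most $n-1$ points. If they all vanish, then $Mu(s)=Ku(s)$. By (3.2) and the nonsingularity of $M$, we have $\|y(s)\|\to\infty$ as $s\downarrow0$. Also $y(s)\to0$ as $s\to\infty$, so $\mathscr Z=(0,\infty)$.

Finally, let distinct $t_1,\dots,t_m>0$ be given. Take an even $n\in\{m+1,m+2\}$ and $K=\operatorname{tridiag}(1,0,-1)$, which is nonsingular. By (3.2) again, there are $s_j>0$ with $\|y(s_j)\|=t_j$. The entries of $\det(K_2+sI)\,u(s)$ have exact degrees $n-1,\dots,1,0$. Hence any $n$ vectors $u(s)$ with distinct $s\neq0$ are independent.

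Let $S$ be the orthogonal projector with kernel $\operatorname{span}\{u(s_1),\dots,u(s_m)\}$, and let $M=S+K$. If $Mu=0$, then $Su=0$ and hence $Ku=0$, so $M$ is nonsingular. Moreover, $Su(s)=0$ only at $s_1,\dots,s_m$. Therefore $\mathscr Z=\{t_1,\dots,t_m\}$. □

**Corollary 3.1.** *For one cone with $n\ge2$, if $\Theta(A,B)$ is dense in $(0,\pi/2)$, then $A$ is nonsingular and $\|A^{-1}B\|\le1$.*

**Remark 3.1.** The hypothesis of the RTNMS convergence theorem [14, Theorem 4.1] implies $\|I-HA\|+\|HB\|<1$, where $H$ is the inverse of the coefficient matrix of one of the two half-steps. Hence

$$\|A^{-1}B\|\le\frac{\|HB\|}{1-\|I-HA\|}<1.$$

By Corollary 3.1, for one cone no aperture-independent solvability condition can reach beyond $\|A^{-1}B\|\le1$. Equality is compatible with $\Theta=(0,\pi/2)$, as $M=\begin{pmatrix}0&-1\\1&1\end{pmatrix}$ shows.

For the following family the formula is particularly simple.

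**Lemma 3.1.** *Let $W$ have no real eigenvalue, let $f(y)=a+l^\intercal y+y^\intercal Wy$ with $a>0$, and let $M=\begin{pmatrix}a&l^\intercal\\0&W\end{pmatrix}$. Then the complement of $\mathscr T(M)$ in $(0,\infty)$ is*

$$\{\|y\|:f(y)<0\}\cup\{a/\|Wy\|:f(y)<0\}.$$

*Proof.* The matrix $M$ is nonsingular, and $\mathscr Z=\emptyset$. For $u=(1,y)$ we have $u^\intercal Mu=f(y)$. For $v=(a,-Wy)$ we have $M^{-1}v=(1+l^\intercal y/a,-y)$, so $v^\intercal M^{-1}v=f(y)$. Apply Theorem 3.1. □

**Example 3.1.** For

$$M=\begin{pmatrix}2&-3&0\\0&1&-3\\0&3&1\end{pmatrix},$$

the set $\{f<0\}$ is the open disc with center $(3/2,0)$ and radius $1/2$, and $\|Wy\|=\sqrt{10}\,\|y\|$. Hence

$$\mathscr T(M)=(0,1/\sqrt{10}\,]\cup[2/\sqrt{10},1]\cup[2,\infty).$$

Thus three components occur for $n=3$.

**Example 3.2.** Let $\tau,\sigma>0$. Taking $a=\tau^2$, $l=0$ and $W=\begin{pmatrix}-1&-\sigma\\\sigma&-1\end{pmatrix}$ gives $\mathscr T(M)=[\tau/\sqrt{1+\sigma^2},\tau]$. For $M=\begin{pmatrix}-\tau^2&-2\tau\\2\tau&1\end{pmatrix}$, Theorem 3.1 gives $\mathscr T(M)=(\tau,\infty)$ and $\mathscr T(-M)=(0,\tau)$.

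## 4. Two Circular Cones

We now show that a second cone removes the bound on the number of gaps. For a quadratic polynomial $f$, put

$$\phi_f(t)=\min_{\|y\|=t}f(y).$$

We shall couple two matrices from Lemma 3.1 so that unique solvability is decided by the inequality $\phi_f(t)\phi_g(t)\ge1$. On the relevant range, $\phi_g(t)=t^2$. The next lemma prescribes where $t^2\phi_f(t)\ge1$. Its rational function is the classical interpolant to the square root of the type used by Newman [11].

**Lemma 4.1.** *Let $m\ge1$, $N>m$ and $0<w_1\le\dots\le w_{2m+1}$. There is a convex quadratic polynomial $f$ on $\mathbb R^N$ such that $\min f>0$, the function $\phi_f$ is nonincreasing, $\phi_f(t)<f(0)$ for $t>0$, and*

$$t^2\phi_f(t)\ge1\iff t^{-2}\in(0,w_1]\cup\bigcup_{j=1}^m[w_{2j},w_{2j+1}].\tag{4.1}$$

*Proof.* **Step 1: a family of quadratics.** Given $z=(z_1,\dots,z_{2m+1})$ with $0<z_1\le\dots\le z_{2m+1}$, write

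$$P(s)=\prod_k(s+z_k)=E(s^2)+sO(s^2),\qquad R=2E/O.$$

The polynomials $E$ and $O$ have degree $m$ and positive coefficients. For $\tau>0$,

$$R(-\tau^2)=2\tau\cot\alpha(\tau),\qquad\alpha(\tau)=\sum_k\arctan(\tau/z_k).$$

The function $\alpha$ has positive derivative and increases from $0$ to $(2m+1)\pi/2$. So $R$ has $m$ simple poles $-d_j=-\tau_j^2$, where $\alpha(\tau_j)=j\pi$, and the residues are $-4d_j/\alpha'(\tau_j)$. Consequently,

$$R(x)=R(0)+\sum_{j=1}^m\frac{\gamma_jx}{x+d_j},\qquad R(0)>0,\quad\gamma_j=\frac4{\alpha'(\tau_j)}>0.$$

Define

$$f(y)=R(0)+\sum_{j=1}^md_j\Big(y_j-\sqrt{\gamma_j/d_j}\Big)^2.$$

Since $f$ does not depend on $y_N$, we have $\phi_f(t)=\min_{\|y\|\le t}f(y)$. This gives all the assertions except (4.1). Moreover, $\min_y\{f(y)+x\|y\|^2\}=R(x)$ for $x\ge0$. Lagrange duality therefore gives

$$\phi_f(t)=\max_{s\ge0}\{R(s^2)-s^2t^2\}.$$

**Step 2: the set where $t^2\phi_f(t)\ge1$.** Put $\zeta=t^{-2}$. The inequality holds if and only if

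$$\zeta^2-R(s^2)\zeta+s^2\le0\quad\text{for some }s\ge0.\tag{4.2}$$

This quadratic in $\zeta$ has real roots exactly when $R(s^2)\ge2s$. Since

$$R(s^2)-2s=2P(-s)/O(s^2),$$

that happens exactly on the intervals $Z_0=[0,z_1]$ and $Z_j=[z_{2j},z_{2j+1}]$, $1\le j\le m$. There the roots satisfy

$$0\le\zeta_-(s)\le s\le\zeta_+(s)\le R(s^2).$$

Hence the union of the intervals $[\zeta_-(s),\zeta_+(s)]$ over $s\in Z_j$ is an interval $[\omega_{2j},\omega_{2j+1}]$ containing $Z_j$, with $\omega_0=0$. The solution set of (4.2) is the union of these $m+1$ intervals.

Their endpoints are the minima of $\zeta_-$ and the maxima of $\zeta_+$ over $Z_j$. So $\omega=(\omega_1,\dots,\omega_{2m+1})$ depends continuously on $z$. It remains to solve $\omega(z)=w$.

**Step 3: prescribing the endpoints.** Fix $0<z_{\min}<w_1/2$ and $z_{\max}>w_{2m+1}$, and consider the simplex

$$\Sigma=\{z:z_{\min}\le z_1\le\dots\le z_{2m+1}\le z_{\max}\}.$$

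Suppose first that $w$ is strictly increasing, so that it is interior to $\Sigma$. On the facets of $\Sigma$ the following hold.

- If $z_1=z_{\min}$, then $\omega_1\le R(z_1^2)=2z_1<w_1$, because $R$ is increasing on $[0,\infty)$.
- If $z_{2m+1}=z_{\max}$, then $\omega_{2m+1}\ge z_{\max}>w_{2m+1}$.
- If $z_{2j}=z_{2j+1}$, then the two roots coincide at this point, and $\omega_{2j}=\omega_{2j+1}$.
- If $z_{2j-1}=z_{2j}$, then $\omega_{2j}\le z_{2j}=z_{2j-1}\le\omega_{2j-1}$.

In each case $z$ and $\omega(z)$ lie in a common half-space that excludes $w$. The linear homotopy between the identity and $\omega$ therefore avoids $w$ on $\partial\Sigma$. By Brouwer degree, $w\in\omega(\Sigma)$. Since $\omega(\Sigma)$ is compact, this extends to nondecreasing $w$ by taking limits. □

Next we control the second exceptional set in Lemma 3.1. Let $N$ be even, let $J$ be an orthogonal skew-symmetric matrix of order $N$, and let $f(y)=f(0)+l^\intercal y+y^\intercal Dy$ with $D$ symmetric. Put

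$$M_f=\begin{pmatrix}f(0)&l^\intercal\\0&D+\sigma J\end{pmatrix},\qquad\sigma>\|D\|.$$

**Lemma 4.2.** *Suppose that $f$ is convex, $0<\min f<f(0)$ and $\bar\kappa<f(0)$. For each $\sigma>\|D\|$ there is a set $\mathscr D\subset(0,\infty)$ such that $t\in\mathscr T(M_f-\kappa e_1e_1^\intercal)$ whenever*

$$\kappa\le\min f,\qquad\text{or}\qquad\kappa\le\min\{\bar\kappa,\phi_f(t)\}\ \text{ and }\ t\notin\mathscr D.\tag{4.3}$$

*Moreover, $\mathscr D$ lies in any prescribed interval $(0,\epsilon)$ once $\sigma$ is large. If $D$ is positive definite, then $\mathscr D$ is bounded away from $0$ for each $\sigma$.*

*Proof.* The matrix $W=D+\sigma J$ has no real eigenvalue, because the component of $Wy$ orthogonal to $y$ has norm at least $(\sigma-\|D\|)\|y\|$. Define

$$\mathscr D=\Big\{\frac{f(0)-\kappa}{\|Wy\|}:\ f(y)<\kappa\le\bar\kappa\Big\}.$$

Lemma 3.1, applied to $f-\kappa$, gives the first assertion.

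The numerators above lie in $[f(0)-\bar\kappa,f(0)]$. The set $\{f<\bar\kappa\}$ is bounded away from $0$, and it is bounded if $D$ is positive definite. Together with $\|Wy\|\ge(\sigma-\|D\|)\|y\|$, this proves the remaining assertions. □

**Theorem 4.1.** *Let $m\ge1$ and*

$$0<\theta_1<\theta_2\le\theta_3<\theta_4\le\dots\le\theta_{2m-1}<\theta_{2m}<\pi/2.$$

*There is a CCGAVE on $\mathscr L_\theta^{n_1}\times\mathscr L_\theta^3$, with $n_1\le m+3$, such that*

$$\Theta(A,B)=(0,\pi/2)\setminus\bigcup_{j=1}^m(\theta_{2j-1},\theta_{2j}).$$

*Proof.* Put $t_k=\tan\theta_k$ and $G=(0,\infty)\setminus\bigcup_j(t_{2j-1},t_{2j})$. Choose $0<t_0<t_*<t_1$.

**Construction.** Apply Lemma 4.1 with an even $N\in\{m+1,m+2\}$ and $w_k=t_{2m+1-k}^{-2}$. We obtain $f$ such that

$$t^2\phi_f(t)\ge1\iff t\in G\cap[t_0,\infty).\tag{4.4}$$

Write $f_*=\min f$. By (4.4), applied in a gap and at $t_0$,

$$f_*<t_0^{-2}\le\phi_f(t_0)<f(0).$$

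On $\mathbb R^2$, let $g(y)=\|y\|^2+\Lambda(y_1-t_*)^2$. Then

$$\phi_g(t)=t^2+\Lambda\max\{t_*-t,0\}^2,\qquad\min g=\frac{\Lambda t_*^2}{1+\Lambda}.$$

Take $\Lambda$ so large that $\min g\ge t_0^2$ and $\Lambda(t_*-t_0)^2\ge1/f_*$. In particular, $1/f_*<g(0)$.

Apply Lemma 4.2 to $g$ with $\bar\kappa=1/f_*$. Choose its parameter $\sigma$ so that $\mathscr D_g\subset[\epsilon,t_0)$ for some $\epsilon\in(0,t_0)$. Then apply the lemma to $f$ with $\bar\kappa=t_0^{-2}$, and choose its parameter so that $\mathscr D_f\subset(0,\epsilon)$. Define

$$M=\begin{pmatrix}M_f&-e_1e_1^\intercal\\-e_1e_1^\intercal&M_g\end{pmatrix},$$

where the vectors $e_1$ have the appropriate lengths. We show that $\mathscr T(M)=G$.

**Failure outside $G$.** If $t\notin G$, then $\phi_g(t)=t^2$, so $\phi_f(t)\phi_g(t)<1$ by (4.4). Choose $\kappa>0$ with $\phi_f(t)<\kappa$ and $\phi_g(t)<1/\kappa$. Let $y^1,y^2$ attain these minima, and put

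$$u^1=(1,y^1),\qquad u^2=\kappa(1,y^2),\qquad(v^1,v^2)=M(u^1,u^2).$$

Both $u^i$ are null, and

$$(u^1)^\intercal v^1=\phi_f(t)-\kappa<0,\qquad(u^2)^\intercal v^2=\kappa^2\phi_g(t)-\kappa<0.$$

By Lemma 2.3(ii), both blocks are secants. Hence $t\notin\mathscr T(M)$.

**Unique solvability on $G$.** For $t\in G$, set

$$\kappa=\begin{cases}f_*,&t<\epsilon,\\t_0^{-2},&\epsilon\le t<t_0,\\\max\{f_*,t^{-2}\},&t\ge t_0.\end{cases}$$

Then $\kappa$ satisfies (4.3) for $f$, and $1/\kappa$ satisfies (4.3) for $g$. We check this in the three ranges.

- For $t<\epsilon$, we have $\kappa=\min f$, while $1/\kappa\le\phi_g(t)$ and $t\notin\mathscr D_g$.
- For $\epsilon\le t<t_0$, we have $\kappa\le\phi_f(t_0)\le\phi_f(t)$ and $t\notin\mathscr D_f$, while $1/\kappa\le\min g$.
- For $t\ge t_0$, we have $t\notin\mathscr D_f\cup\mathscr D_g$. Also $\kappa\le\min\{t_0^{-2},\phi_f(t)\}$ by (4.4), and $1/\kappa\le\min\{1/f_*,t^2\}$.

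Condition (4.3) persists when $\kappa$ is decreased. Therefore

$$\begin{aligned}t&\in\mathscr T(M_f-\kappa'e_1e_1^\intercal)&&\text{for all }\kappa'\le\kappa,\\t&\in\mathscr T(M_g-\kappa'e_1e_1^\intercal)&&\text{for all }\kappa'\le1/\kappa.\end{aligned}\tag{4.5}$$

Suppose that $(u,Mu)$ is a secant with $u=(u^1,u^2)\ne0$, and let $\xi_i$ be the first coordinate of $u^i$. If $\xi_1=0$, then $(u^2,M_gu^2)$ is a secant, so $u^2=0$ by (4.5). Then $(u^1,M_fu^1)$ is a secant, so $u^1=0$ as well. Thus $\xi_1\ne0$, and likewise $\xi_2\ne0$.

The two blocks of $Mu$ are now

$$\Big(M_f-\frac{\xi_2}{\xi_1}e_1e_1^\intercal\Big)u^1,\qquad\Big(M_g-\frac{\xi_1}{\xi_2}e_1e_1^\intercal\Big)u^2.$$

By (4.5), $\xi_2/\xi_1>\kappa$ and $\xi_1/\xi_2>1/\kappa$, which is impossible. So $t\in\mathscr T(M)$, and (2.1) completes the proof. □

## 5. Arbitrary Products of Circular Cones

We first determine all aperture sets.

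**Theorem 5.1.** *(i) There is an absolute constant $C$ such that, for every product of cones in $\mathbb R^n$ and all $A,B$, the set $\Theta(A,B)$ is a union of at most $C^n$ intervals.*

*(ii) Every finite union of intervals in $(0,\pi/2)$ is the aperture set of a CCGAVE with at most four cones, each of dimension at least two.*

*Proof.* (i) By Lemma 2.1, the complement of $\tan\Theta$ is the projection onto the $t$-axis of the set of $(t,u,v,u',v')$ satisfying

$$\begin{gathered}t>0,\qquad(u,v),(u',v')\in\Gamma,\qquad(A-B)(u-u')=(A+B)(v-v'),\\\|u-u'\|^2+\|v-v'\|^2=1.\end{gathered}$$

Each cone constraint consists of at most two polynomial inequalities of degree at most four. Replace these by equations with squared slack variables, and replace $t>0$ by $t\tau^2=1$. This gives a real algebraic set defined by equations of degree at most four in at most $12n+2$ variables. By Milnor's bound [9], it has at most $4\cdot7^{12n+1}$ components. The same bound holds for its projection, and (i) follows.

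(ii) We work with $t$. Let $X\subset(0,\infty)$ be the given set and $\overline X$ its closure in $(0,\infty)$. The empty set is realized by $A=B=0$, so assume $X\ne\emptyset$.

Example 3.2, or the identity matrix, provides a one-cone matrix $M_1$ such that $\mathscr T(M_1)$ is an interval containing $\overline X$. We can choose this interval bounded away from $0$ if $X$ is, and bounded above if $X$ is. Then $\mathscr T(M_1)\setminus\overline X$ is covered by finitely many disjoint open intervals that miss $\overline X$ and have endpoints in $(0,\infty)$. Theorem 4.1 provides a two-cone matrix $M_2$ that fails exactly on these intervals. Theorem 3.2(ii) provides a one-cone matrix $M_3$ that fails exactly on the finite set $\overline X\setminus X$.

Omit $M_2$ or $M_3$ if there is nothing for it to remove. The direct sum of the remaining matrices has $\mathscr T=X$. □

Exponential growth in (i) does occur. The construction below generates a large dihedral group by successive folds of the plane. This device comes from the polyhedral approximation of the second-order cone by Ben-Tal and Nemirovski [1]; see also [6].

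**Theorem 5.2.** *Let $n\ge4$ and $\mathscr L_\theta=\mathscr L_\theta^2\times[0,\infty)^{n-2}$. There is a matrix $B$ such that*

$$\Theta(I,B)=\{\theta\in(0,\pi/2):\cos(2^{n-2}\theta)>0\}.$$

*This set has $2^{n-4}+1$ components.*

*Proof.* Put $k=n-2$ and $N=2^{k-1}$. For $1\le j\le k$, let $h_j\in\mathbb R^2$ be a unit normal to the line of polar angle $\pi/2^{j-1}$. Let $h$ be the unit vector of polar angle $\pi/N$, and let $\gamma=1/\cos(\pi/(2N))$. For $\zeta=(\zeta_0,\zeta_1,\dots,\zeta_k)\in\mathbb R^2\times\mathbb R^k$, define

$$z_0=\zeta_0,\qquad z_j=(I-h_jh_j^\intercal)z_{j-1}+\zeta_jh_j,$$

$$B\zeta=\big(\gamma(h^\intercal z_k)e_1,\ h_1^\intercal z_0,\dots,h_k^\intercal z_{k-1}\big).$$

Two points $x,x'$ have the same image under $F$ if and only if $\delta=B\zeta$, where $\delta=x-x'$ and $\zeta=|x|-|x'|$.

On a half-line, $\zeta_j=d_j\delta_j$ with $d_j\in[-1,1]$, and every such pair is attained. On the planar block, $|\cdot|$ is linear on each of four sectors. Its four matrices are $\pm I$ and the reflections in the lines of polar angle $\pm\theta$. Hence $\zeta_0=D\delta_0$ with $D$ in their convex hull. When $D$ is one of the four matrices, every pair $(\delta_0,D\delta_0)$ is attained.

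Put $H_j(d)=I-(1-d)h_jh_j^\intercal$. The equation $\delta=B\zeta$ gives $\delta_0=se_1$ for some scalar $s$, and $z_j=H_j(d_j)z_{j-1}$. Thus $s$ determines $\delta$ linearly, and the only remaining condition is

$$s=s\,\psi(D,d),\qquad\psi(D,d)=\gamma\,h^\intercal H_k(d_k)\cdots H_1(d_1)De_1.$$

For $d\in\{\pm1\}^k$, the product $H_k(d_k)\cdots H_1(d_1)$ runs through the dihedral group $\mathscr G_k$ consisting of the rotations by multiples of $2\pi/N$ and the reflections in lines at multiples of $\pi/N$. This follows by induction, since $\mathscr G_{j-1}$ has index two in $\mathscr G_j$, and $H_j(-1)$ lies in the other coset. Note that $-I\in\mathscr G_k$.

Call $(D,d)$ a vertex if $D$ is one of the four matrices and $d\in\{\pm1\}^k$. The function $\psi$ is affine in each of $D,d_1,\dots,d_k$. If $\psi<1$ at all vertices, then $\psi<1$ throughout, so $s=0$ and $F$ is injective. If $\psi\ge1$ at a vertex, another vertex with the same $D$ gives the opposite value. Then $\psi(D,d)=1$ for some $d\in[-1,1]^k$, and taking $s=1$ shows that $F$ is not injective.

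The vertex values of $\psi$ are

$$\gamma\cos\frac{(2i+1)\pi}N,\qquad\gamma\cos\Big(\pm2\theta+\frac{(2i+1)\pi}N\Big),\qquad i\in\mathbb Z.$$

Those of the first kind are less than $1$. Those of the second kind are all less than $1$ exactly when $2\theta$ is at distance more than $\pi/(2N)$ from every odd multiple of $\pi/N$. This is the condition $\cos(2N\theta)>0$. □

## 6. Conclusions

For one circular cone, the aperture set has an explicit formula and at most three components, apart from the borderline case $\|A^{-1}B\|=1$. Unique solvability at every aperture then requires $\|A^{-1}B\|\le1$. Two cones already allow any finite family of open gaps away from the endpoints, and four cones realize every possible aperture set. Whether two or three cones suffice for all such sets remains open, as does the list of pairs of gaps that one cone can produce.
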